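\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\tf}{\tilde f}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A hierarchy of large deviation speeds}\\[1mm]
{\Large\bf for the odd $p$-spin model with external field}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
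\end{center}

\begin{abstract}
We study the lower large deviations of the free energy of the Ising pure $p$-spin model, with Gaussian couplings on distinct indices and a uniform external field $h>0$, at any inverse temperature $\beta>0$. For odd $p\ge3$ there are exactly $p$ regimes: each of the speeds $N,N^2,\dots,N^p$ occurs on a nonempty interval of values of the free energy. At the speeds $N^3,\dots,N^p$ we identify the rate function through a min-max formula, which is explicit when $\beta^2p(p-1)<1$. For even $p$ the intermediate intervals are empty, and only those of speeds $N$ and $N^p$ remain.
\end{abstract}

\section{Introduction}

Without external field, the free energy of the $p$-spin model at high temperature fluctuates less and less as $p$ increases (see \cite{BKL}). Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} showed that an external field changes this picture. At high temperature they obtained the replica symmetric formula with an error $O(1/N)$, and a central limit theorem for the overlap on the scale $N^{-1/2}$, for every $p$. They concluded that the field makes the system self average at the speed of the Sherrington-Kirkpatrick (SK) model. In this paper we determine how far the resulting concentration bound for the free energy can be improved. The answer depends on the parity of $p$.

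Let $p\ge2$, $\beta>0$ and $h>0$. Write $\Sigma_N=\{-1,1\}^N$, let $A_N^p$ be the family of the subsets of $\{1,\dots,N\}$ of size $p$, and set $\si_J=\prod_{i\in J}\si_i$. The Hamiltonian of \cite{BMRT} is
$$
-H_N(\si)=\beta u_N\sum_{J\in A_N^p}g_J\,\si_J+h\sum_{i\le N}\si_i,
\qquad u_N=\Big(\frac{p!}{2N^{p-1}}\Big)^{1/2},
$$
where the $g_J$ are independent standard Gaussian variables. We put
$$
Z_N=\sum_{\si\in\Sigma_N}e^{-H_N(\si)},\qquad F_N=\frac1N\log Z_N,\qquad
\Phi(\beta,h)=\lim_{N\to\infty}\E F_N .
$$
In the high temperature region of \cite{BMRT}, their estimate $|\E F_N-\Phi|\le K/N$ and Gaussian concentration give
\begin{equation}\label{conc}
\PP\big(|F_N-\Phi(\beta,h)|\ge\ep+K/N\big)\le 2\exp(-N\ep^2/\beta^2).
\end{equation}
The speed $N$ is optimal for upper deviations, since raising $-H_N$ at one configuration by an amount of order $N$ has probability $e^{-O(N)}$. The question is thus the size of $\PP(F_N\le\alpha)$ for $\alpha<\Phi(\beta,h)$.

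Our main result (Theorems \ref{torder} and \ref{tspeed}) holds for all $\beta,h>0$. For odd $p$, there are thresholds
\begin{equation}\label{chain}
\Phi(\beta,h)=\theta_1>\theta_2>\dots>\theta_p>\theta_{p+1}
\end{equation}
such that, for $1\le k\le p$, $\theta_{k+1}<\alpha<\theta_k$ and $N$ large,
\begin{equation}\label{speeds}
\exp(-KN^k)\le\PP(F_N\le\alpha)\le\exp(-N^k/K),
\end{equation}
with $K$ independent of $N$. Below $\theta_{p+1}$ the event is eventually empty. Hence a Hamiltonian with a single order of random interaction exhibits all the speeds $N,N^2,\dots,N^p$. For even $p$ the bounds (\ref{speeds}) still hold, but $\theta_2=\dots=\theta_p=\Phi(\beta,0)$, and the speed jumps directly from $N$ to $N^p$.

For odd $p$ and $3\le k\le p$ we also find the rate (Theorem \ref{trate}). There is an increasing homeomorphism $\vp_k$ from $[0,1]$ onto $[\theta_{k+1},\theta_k]$ such that
$$
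\lim_{N\to\infty}\frac1{N^k}\log\PP\big(F_N\le\vp_k(s)\big)=-\frac{s-1-\log s}{2\,k!},\qquad 0<s<1 .
$$
In general $\vp_k$ is a min-max of limiting free energies at fixed magnetization. If $\beta^2p(p-1)<1$, a region which contains that of \cite{BMRT}, then for $2\le k\le p$
\begin{equation}\label{explicit}
\vp_k(s)=\inf_{\lambda\in\R}\ \max_{|m|\le1}\Big\{hm+\lambda m^p+S(m)
+\frac{\beta^2}4\Big(s\,w_k(m)+\sum_{j=k+1}^pw_j(m)\Big)\Big\},
\end{equation}
where $w_j(m)=\binom pj m^{2(p-j)}(1-m^2)^j$ and $S(m)$ is the entropy of a spin with mean $m$. We do not identify the rates at the speeds $N$ and $N^2$, nor the behavior at the thresholds themselves.

The mechanism is the following. Under permutations of the sites, the disorder splits into $p+1$ irreducible components, and the $j$-th has dimension of order $N^j$. On configurations of magnetization $m$, that component acts as a $j$-spin interaction of strength proportional to $m^{p-j}$. Shrinking it has a cost of order $N^j$. The component $j=0$ creates a term $N\lambda m^p$ at a cost of order $N$. If $p$ is even, a very negative $\lambda$ drives $m$ to $0$, where only the last component is felt. If $p$ is odd, a very negative $\lambda$ produces a phase magnetized against the field. The magnetization then cannot be removed, and the components have to be suppressed one after the other.

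Upper deviations of spin glass free energies and ground states are related to Parisi type formulas (see \cite{T07}, \cite{CGKLM}, \cite{Pei}). For lower deviations, Parisi and Rizzo \cite{PR} predicted the speed $N^2$ in the SK model without field. Spherical models in a field were treated by the replica method in \cite{FLD}, \cite{PDR} and \cite{LFD}, and rigorously for two-spin interactions in \cite{DZ}. The closest result that we know of is due to Huang and Sellke \cite{HS}. For the ground state of spherical mixed models, with a Gaussian one-spin term as field, they locate a transition from the speed $N$ to a speed at least $N^2$. To our knowledge, neither the intermediate regimes nor the role of parity had been found before.

Several of our tools come from other works. The expansion at fixed magnetization is an analogue of Subag's expansion on spherical bands \cite{Su}. The first part of Proposition \ref{pchaos} adapts Chatterjee's proof of disorder chaos \cite[Theorem 1.4]{Ch}, together with Lata{\l}a's argument (see \cite[Section 1.4]{Tbk}). The idea that exponentially many almost orthogonal good configurations force the speed $N^2$ appears in \cite{HS}. The principle that small fluctuations improve the lower tail of a convex function of Gaussian variables is that of \cite{PV}.

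Section 2 introduces the decomposition of the disorder. The thresholds are defined and ordered in Section 3. Section 4 studies the overlap of two systems with correlated disorders, and Section 5 deduces lower tail estimates at fixed magnetization. The large deviation theorems are proved in Section 6, and the algebraic computations are in the Appendix.

Throughout, $N$ is large. The letter $K$ stands for positive constants which may vary from line to line. These constants, and those implied by $O(\cdot)$, never depend on $N$ or on the magnetization. We write $\langle\cdot\rangle$ for Gibbs averages over any number of replicas, and $R_{1,2}=\si^1\cdot\si^2/N$.

\section{Decomposition of the disorder}

We first rewrite the model as a family of mixed models indexed by the magnetization, and then show that their free energies converge.

\subsection{Notations and definitions}

For $m\in M_N=\{-1,-1+2/N,\dots,1\}$, let $\Sigma_{N,m}$ be the set of configurations with $\sum_i\si_i=Nm$. We identify $\si\in\Sigma_{N,m}$ with
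$$
x=N^{-1/2}(\si-m\one),\qquad\one=(1,\dots,1).
$$
Then $|x|^2=1-m^2$ and $x^1\cdot x^2=R_{1,2}-m^2$. Set $V_0=\R$ and, for $1\le j\le p$,
$$
V_j=\Big\{a\in\R^{A_N^j};\ \sum_{i\notin I}a_{I\cup\{i\}}=0\mbox{ for all }I\in A_N^{j-1}\Big\}.
$$
For $a\in V_j$, $z\in\R^N$ and $J\in A_N^p$, define
$$
P_j(a,z)=\sqrt{j!}\sum_{I\in A_N^j}a_Iz_I,\qquad
(\iota_ja)_J=\binom{N-2j}{p-j}^{-1/2}\sum_{I\subset J,\,|I|=j}a_I .
$$
We use the following classical facts on the Johnson scheme, valid for $N\ge2p$ (see \cite[Chapter 6]{CST} and \cite{Fi}).
\begin{itemize}
\item $V_0,\dots,V_p$ are pairwise non-isomorphic irreducible representations of the symmetric group, of dimensions $d_j=\binom Nj-\binom N{j-1}\sim N^j/j!$.
\item $V_j$ is spanned by the coefficient vectors of the polynomials $\prod_{l\le j}(z_{i_l}-z_{i'_l})$, where the $2j$ indices are distinct.
\item The $\iota_j$ are isometries which commute with permutations, and $\R^{A_N^p}$ is the orthogonal sum of their ranges.
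\end{itemize}
Thus $g=\sum_{j=0}^p\iota_ja_j$, where the $a_j$ are independent standard Gaussian vectors of the spaces $V_j$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{ldec}
There are deterministic numbers
$c_j(m)=\beta\big(\frac12\binom pj\big)^{1/2}m^{p-j}+O(1/N)$
such that, on $\Sigma_{N,m}$,
$$
-H_N(\si)=Nhm+\sqrt N\,c_0(m)\,a_0+\sqrt N\sum_{j=1}^pc_j(m)P_j(a_j,x).
$$
Moreover, there are $m_N^\pm\in M_N$ tending to $0$ with $c_0(m_N^-)<0<c_0(m_N^+)$.
\end{lemma}

\begin{lemma}\label{lker}
For $x,y\in\Sigma_{N,m}$, the covariance $\Gamma_j(x,y)=\E P_j(a_j,x)P_j(a_j,y)$ satisfies
$$
|\Gamma_j(x,y)-(x\cdot y)^j|\le\frac KN,\qquad
|\Gamma_j(x,y)|\le K\Big((x\cdot y)^2+\frac1N\Big)^{j/2}.
$$
\end{lemma}

We will also need two elementary facts.

\begin{lemma}\label{lsym}
Let $V$ be a direct sum of some of the spaces $V_1,\dots,V_p$. A permutation invariant function on $V$ is minimal at $0$ if it is convex, and maximal at $0$ if it is log-concave.
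\end{lemma}

\begin{pf}
The only invariant vector of $V$ is $0$, so every orbit has barycenter $0$.
\end{pf}

\begin{lemma}\label{lhoef}
If $x,y$ are independent and uniform on $\Sigma_{N,m}$ and $0\le b<1/4$, then $\E\exp(bN(x\cdot y)^2)\le(1-4b)^{-1/2}$.
\end{lemma}

\begin{pf}
Given $y$, we have $Nx\cdot y=\pm2\sum_{i\in T}(\si_i-m)$, where $T$ is the set of minority spins of $y$, so that $|T|\le N/2$. Hoeffding's bound for sampling without replacement \cite{Ho} gives $\E\exp(u\sqrt N x\cdot y)\le e^{u^2}$ for all real $u$. Now average over a centered Gaussian $u$ of variance $2b$.
\end{pf}

\subsection{The free energy at fixed magnetization}

For $\bs=(s_1,\dots,s_p)\in[0,1]^p$ and $\si\in\Sigma_{N,m}$, set
$$
Y_\bs(\si)=\sqrt N\sum_{j=1}^p\sqrt{s_j}\,c_j(m)P_j(a_j,x),\qquad
\psi^N_\bs(m)=\frac1N\E\log\sum_{\si\in\Sigma_{N,m}}e^{Y_\bs(\si)},
$$
and extend $\psi_\bs^N$ to $[-1,1]$ by linear interpolation. By Lemmas \ref{ldec} and \ref{lker}, the covariance of $Y_\bs$ on $\Sigma_{N,m}$ is
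\begin{equation}\label{cov}
N\xi_m(x^1\cdot x^2)+O(1),\qquad
\xi_m(r)=\frac{\beta^2}2\sum_{j=1}^ps_j\binom pjm^{2(p-j)}r^j .
\end{equation}
Recall that if a centered Gaussian vector $Y$ has a covariance $C_t$ which is affine in $t$, then
\begin{equation}\label{interp}
\frac d{dt}\E\log\sum_\si e^{Y(\si)}=\frac12\E\big\langle C_t'(\si^1,\si^1)-C'_t(\si^1,\si^2)\big\rangle .
\end{equation}
In particular, dropping the term $O(1)$ in (\ref{cov}) changes $\psi^N_\bs$ by $O(1/N)$. Also, for $m\in M_N$,
\begin{equation}\label{deriv}
\frac{\partial\psi^N_\bs(m)}{\partial s_j}
=\frac{c_j(m)^2}2\,\E\big\langle\Gamma_j(x^1,x^1)-\Gamma_j(x^1,x^2)\big\rangle\in\big[0,Kc_j(m)^2\big].
\end{equation}

\begin{proposition}\label{plim}
For each $\bs$, the functions $\psi^N_\bs$ converge uniformly on $[-1,1]$ to a continuous function $\psi_\bs$.
\end{proposition}

The proof uses the interpolation of \cite{GT} and Talagrand's positivity principle, in the following form due to Panchenko \cite{Pa}. For each $\ep>0$ there is $v>0$ such that the unit sphere of any dimension carries a random function $\omega$ with two properties. First, $\omega$ is a mixture of centered Gaussian processes of variance at most $v^2$. Second, for every probability measure $G$ on the sphere, the probability measure $G_\omega$ proportional to $e^\omega G$ satisfies $\E G_\omega^{\otimes2}(z^1\cdot z^2\le-\ep)\le\ep$.

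\begin{pf}[Proof of Proposition \ref{plim}]
{\bf Step 1: equicontinuity.} The process $Y_\bs$ is the $p$-spin interaction with couplings $\sum_{j\ge1}\sqrt{s_j}\,\iota_ja_j$, whose covariance is at most the identity. Hence $\E(Y_\bs(\si)-Y_\bs(\si'))^2\le Kd$ if $\si$ and $\si'$ differ at $d$ sites. Given $m,m'\in M_N$, let $d=N|m-m'|/2$, and send each $\si\in\Sigma_{N,m}$ to some $\si'\in\Sigma_{N,m'}$ which differs from it at $d$ sites. This map is at most $\binom Nd$ to one, and $\E\max_\si|Y_\bs(\si)-Y_\bs(\si')|\le K\sqrt{Nd}$. It follows that
\begin{equation}\label{holder}
|\psi^N_\bs(m)-\psi^N_\bs(m')|\le K|m-m'|^{1/2}.
\end{equation}
This extends to $[-1,1]$. Note also that $\psi_\bs^N(\pm1)=0$.

{\bf Step 2: convergence.} Fix a large $n$ and $m\in M_n\setminus\{\pm1\}$, and let $L=\lfloor N/n\rfloor$. Consider the configurations made of $L$ blocks from $\Sigma_{n,m}$, followed by $N-Ln$ spins equal to $1$. They lie in a single $\Sigma_{N,m'}$, with $|m'-m|\le2n/N$. For two of them, let $r_b$ be the overlap in the block $b$, minus $m^2$, and let $\bar r=L^{-1}\sum_br_b$. On this set the covariance of $Y_\bs$ is $Ln\,\xi_m(\bar r)+O(n)$.

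We interpolate from the covariance $n\sum_b\xi_m(r_b)$ to $Ln\,\xi_m(\bar r)$. These agree on the diagonal. In each block we add an independent copy of $\omega$, evaluated at the centered and normalized spins of the block. By Jensen's inequality, this changes the expected logarithm of the partition function by at most $Lv^2/2$. Conditioning on everything except the copy of $\omega$ in the block $b$, we get $\E\langle r_b^-\rangle\le2\ep$ along the whole interpolation, where $r^-=\max(-r,0)$. Since $\xi_m$ is convex on $[0,1]$ and Lipschitz on $[-1,1]$,
$$
\xi_m(\bar r)\le\frac1L\sum_b\xi_m(r_b)+\frac KL\sum_br_b^- .
$$
Thus the derivative (\ref{interp}) is at least $-KLn\ep$, and
$$
N\psi^N_\bs(m')\ge L\big(n\psi^n_\bs(m)-K-v^2/2-Kn\ep\big)-Kn .
$$
Together with (\ref{holder}), this gives, for every $m\in[-1,1]$,
$$
\liminf_{N\to\infty}\psi^N_\bs(m)\ge\psi^n_\bs(m)-K\ep-Kn^{-1/2}-v^2/n .
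$$
Let $n\to\infty$ and then $\ep\to0$. We obtain pointwise convergence, which is uniform by (\ref{holder}).
\end{pf}

For $\lambda\in\R$, let $\QQ_{\lambda,\bs}$ be the law of the disorder obtained by adding $\lambda\sqrt{2N}/\beta$ to $a_0$ and multiplying each $a_j$, $j\ge1$, by $\sqrt{s_j}$. Apply Gaussian concentration to each of the $N+1$ sets $\Sigma_{N,m}$. Lemma \ref{ldec} and Proposition \ref{plim} show that, under $\QQ_{\lambda,\bs}$,
\begin{equation}\label{Psi}
F_N\longrightarrow\Psi(\lambda,\bs):=\max_{|m|\le1}\big\{hm+\lambda m^p+\psi_\bs(m)\big\}\quad\mbox{in }L^1 .
\end{equation}
In the same way, for $s\in[0,1]$ and any real $u$,
\begin{equation}\label{legendre}
\Phi(\beta\sqrt s,u)=\max_{|m|\le1}\big\{um+\psi_{(s,\dots,s)}(m)\big\}.
\end{equation}

\section{Study of the thresholds}

The thresholds are obtained by erasing the first components of the disorder and choosing the most unfavorable value of $\lambda$.

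\begin{definition}\label{dthr}
For $1\le k\le p$ and $s\in[0,1]$, let $\bs(k,s)=(0,\dots,0,s,1,\dots,1)$, with $s$ in position $k$, and
$$
\vp_k(s)=\inf_{\lambda\in\R}\Psi\big(\lambda,\bs(k,s)\big).
$$
Set $\theta_1=\Phi(\beta,h)$, and $\theta_{k+1}=\vp_k(0)$ for $1\le k\le p$.
\end{definition}

By (\ref{deriv}), each $\vp_k$ is nondecreasing and Lipschitz. Observe that $\vp_k(1)=\theta_k$ for $k\ge2$. The aim of this section is the following result.

\begin{theorem}\label{torder}
Let $p\ge2$, $\beta>0$ and $h>0$.
\begin{enumerate}
\item If $p$ is odd, every $\vp_k$ is strictly increasing and (\ref{chain}) holds. Moreover $\theta_p>\Phi(\beta,0)$ and $\theta_{p+1}>\log2$.
\item If $p$ is even, then $\theta_1>\theta_2=\dots=\theta_p=\Phi(\beta,0)>\theta_{p+1}=\log2$.
\item If $\beta^2p(p-1)<1$ and $2\le k\le p$, then $\vp_k$ is given by (\ref{explicit}).
\end{enumerate}
\end{theorem}

We first show that every component matters when $0<|m|<1$, and then that only such magnetizations occur.

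\begin{lemma}\label{lstrict}
If $0<|m|<1$, then $\psi_\bs(m)$ is strictly increasing in each $s_j$.
\end{lemma}

\begin{pf}
Take $m_N\in M_N$ tending to $m$. Consider the Gibbs measure with weights $e^{Y_\bs}$ on $\Sigma_{N,m_N}$, and set $\Delta=1-\E\langle R_{1,2}\rangle$. The logarithm of the partition function is the entropy of this measure plus $\langle Y_\bs\rangle$. The entropy is at most $\sum_iS(\langle\si_i\rangle)$. As $S(u)\le K\sqrt{1-u^2}$, its expectation is at most $KN\sqrt\Delta$. Integration by parts and (\ref{cov}) give $\E\langle Y_\bs\rangle\le KN\Delta+K$. Hence
$$
S(m)-o(1)\le\psi^N_{(0,\dots,0)}(m_N)\le\psi^N_\bs(m_N)\le K\sqrt\Delta+K/N,
$$
and $\Delta$ is bounded away from $0$, uniformly in $\bs$.

On $\Sigma_{N,m_N}$, the product $r=x^1\cdot x^2$ lies between $-(1-|m_N|)^2$ and $1-m_N^2$. Since $(1-|m|)^2<1-m^2$, there is $\delta=\delta(m)>0$ such that, on this interval,
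$$
(1-m_N^2)^j-r^j\ge\delta\,(1-m_N^2-r).
$$
By Lemma \ref{lker}, the derivative (\ref{deriv}) is at least $c_j(m_N)^2\delta\Delta/2-K/N$. This is bounded away from $0$ because $m\ne0$.
\end{pf}

\begin{lemma}\label{lmax}
For all $\bs$ we have $\psi_\bs(0)=\Phi(\beta\sqrt{s_p},0)$. For all $\lambda$ and $\bs$, every maximizer in (\ref{Psi}) satisfies $0<|m|<1$.
\end{lemma}

\begin{pf}
We have $\psi_\bs\ge S$ and $\psi_\bs(\pm1)=S(\pm1)=0$, and $S$ has infinite slope at $\pm1$. This excludes the endpoints.

Write $\phi(u)=\Phi(\beta\sqrt{s_p},u)$ and $\psi=\psi_{(s_p,\dots,s_p)}$. We claim that
\begin{equation}\label{susc}
\phi(0)<\phi(u)\le\phi(0)+u^2/2,\qquad 0<|u|\le1 .
\end{equation}
The law of the partition function does not change if the field at the site $i$ is $u\epsilon_i$, with independent uniform signs $\epsilon_i$. So we may assume $u>0$, and the upper bound is Jensen's inequality in these signs.

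For the lower bound, remove the last spin. Let $\langle\cdot\rangle_-$ be the Gibbs average of the remaining system, and let $\ell$ be the coefficient of $\si_N$ in the interaction. It is a centered Gaussian process of variance at most $\beta^2p/2$, independent of $\langle\cdot\rangle_-$. We have
$$
\langle\si_N\rangle=\tanh(b+u\epsilon_N),\qquad e^{2b}=\langle e^\ell\rangle_-/\langle e^{-\ell}\rangle_- ,
$$
and $b$ is independent of $\epsilon_N$. As $\langle e^\ell\rangle_-\langle e^{-\ell}\rangle_-\ge1$, we get $e^{\pm b}\le\langle e^{\pm\ell}\rangle_-$, so that $\E\cosh b\le e^{\beta^2p/4}$. For $0\le u\le1$, the derivative in $u$ of the mean free energy is therefore
$$
\E\,\epsilon_N\langle\si_N\rangle=\frac12\E\big[\tanh(b+u)-\tanh(b-u)\big]\ge u/K .
$$
This proves (\ref{susc}).

By (\ref{legendre}) and (\ref{susc}), $\psi(m)\le\phi(m)-m^2\le\phi(0)-m^2/2$. Since $\max\psi=\phi(0)$, it follows that $\psi(0)=\phi(0)$. By (\ref{deriv}) we also have $|\psi_\bs(m)-\psi(m)|\le Km^2$, and the first statement follows.

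Finally, for $0<u\le1$, let $m_u$ maximize $um+\psi(m)$. Then
$$
0<um_u+\psi(m_u)-\psi(0)\le um_u-m_u^2/2,
$$
so $0<m_u<2u$. Consequently
$$
hm_u+\lambda m_u^p+\psi_\bs(m_u)-\psi_\bs(0)\ge(h-u)m_u-(K+|\lambda|)m_u^2 ,
$$
which is positive for small $u$. Thus $0$ is not a maximizer.
\end{pf}

\begin{pf}[Proof of Theorem \ref{torder}]
Let $s<s'$. By Lemma \ref{lmax}, we can apply Lemma \ref{lstrict} at a maximizer for $(\lambda,\bs(k,s))$. This gives
\begin{equation}\label{strict}
\Psi\big(\lambda,\bs(k,s)\big)<\Psi\big(\lambda,\bs(k,s')\big)\qquad\mbox{for every }\lambda .
\end{equation}
In particular $\theta_2\le\Psi(0,\bs(1,0))<\Psi(0,\bs(1,1))=\theta_1$ for every $p$.

Suppose that $p$ is odd. Taking $m=\pm1$ shows that $\Psi(\lambda,\bs)\ge|\lambda|-h$, so the infimum in Definition \ref{dthr} is attained. Using (\ref{strict}) at the optimal $\lambda$ for $s'$, we get $\vp_k(s)<\vp_k(s')$. Lemma \ref{lmax} gives $\vp_p(s)>\Phi(\beta\sqrt s,0)$, and the first statement is proved.

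We turn to the third statement. If $s_1=0$ and $|r|\le1-m^2$, the inequality $\binom pj\le\binom p2\binom{p-2}{j-2}$ yields $\xi_m(r)\le\beta^2p(p-1)r^2/4$. Let $Z$ be the partition function of a centered Gaussian process on $\Sigma_{N,m}$ with covariance exactly $N\xi_m(x\cdot y)$. By Lemma \ref{lhoef},
$$
\frac{\E Z^2}{(\E Z)^2}=\E e^{N\xi_m(x\cdot y)}\le\big(1-\beta^2p(p-1)\big)^{-1/2}.
$$
The Paley-Zygmund inequality and Gaussian concentration then give $\E\log Z=\log\E Z+O(\sqrt N)$. Hence $\psi_\bs(m)=S(m)+\xi_m(1-m^2)/2$, which is (\ref{explicit}).

If $p$ is even, $\Psi(\lambda,\bs)$ decreases to $\psi_\bs(0)=\Phi(\beta\sqrt{s_p},0)$ as $\lambda\to-\infty$. This identifies $\theta_2,\dots,\theta_{p+1}$. Finally $\Phi(\beta,0)>\log2$, because $\Phi(\cdot,0)$ is nondecreasing and, by the preceding paragraph, equals $\log2+\beta^2/4$ for small $\beta$.
\end{pf}

\begin{remark}
For odd $p$, an optimal $\lambda$ is a point of coexistence: (\ref{Psi}) has both a positive and a negative maximizer. Indeed, the subdifferential of $\Psi(\cdot,\bs)$ is the convex hull of the values of $m^p$ at the maximizers. It contains $0$, and $m=0$ is not a maximizer.
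\end{remark}

\section{Behavior of the overlap for correlated disorders}

In this section and the next one we fix $2\le k\le p$, $m\in M_N$, and arbitrary numbers $c_k,\dots,c_p$ in a fixed interval $[-c_*,c_*]$. All the estimates are uniform in $m$ and in these numbers.

Let $\gamma$ be the standard Gaussian measure on $V=V_k\oplus\dots\oplus V_p$. For $x\in\Sigma_{N,m}$, define $X_x\in V$ and $f:V\to\R$ by
$$
a\cdot X_x=\sqrt N\sum_{j=k}^pc_jP_j(a_j,x),\qquad f(a)=\log\sum_{x\in\Sigma_{N,m}}e^{a\cdot X_x}.
$$
The function $f$ is convex and permutation invariant. Let $G_a$ be the corresponding Gibbs measure. Put $C(x,y)=X_x\cdot X_y$ and $W(x,y)=1+N(x\cdot y)^2$. By Lemma \ref{lker}, there is $K_0\ge1$ such that
\begin{equation}\label{CW}
|C|\le K_0N^{1-j/2}W^{j/2}\qquad\mbox{for }2\le j\le k .
\end{equation}
In particular $|X_x|^2\le KN$.

Let $a,a'$ have law $\gamma$ and be jointly Gaussian with $\E\,a\otimes a'=r\,\mathrm{Id}$, where $r\in[0,1]$. Given $a,a'$, sample independently $x=x^1,x^2$ from $G_a$ and $y=y^1,y^2$ from $G_{a'}$. We denote the total expectation by $\nu_r$, and write $C_{l,l'}=C(x^l,y^{l'})$.

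\subsection{Moments of the overlap}

\begin{proposition}\label{pchaos}
Let $0\le r<1$.
\begin{enumerate}
\item There is $\zeta=\zeta(r)\in(0,1]$ such that $\nu_r((x\cdot y)^{2n})\le2(16n/N)^{\zeta n}$ for all integers $n\ge1$.
\item If $k\ge3$, then $\nu_r(W^n)\le K(r,n)$ for all $n\ge1$.
\end{enumerate}
\end{proposition}

\begin{pf}
We have $\nabla_aG_a(x)=G_a(x)(X_x-\nabla f(a))$. Hence, for any function $U$ of $(x,y)$, Gaussian integration by parts gives
\begin{equation}\label{dnu}
\frac d{dr}\nu_r(U)=\nu_r\big(U(x^1,y^1)\,(C_{1,1}-C_{1,2}-C_{2,1}+C_{2,2})\big).
\end{equation}
The four pairs $(x^l,y^{l'})$ have the same law. By (\ref{CW}) and H\"older's inequality, for real $n\ge0$ and $2\le j\le k$,
\begin{equation}\label{dW}
\Big|\frac d{dr}\nu_r(W^n)\Big|\le4K_0N^{1-j/2}\,\nu_r(W^{n+j/2}).
\end{equation}

{\bf Step 1.} Let $r_0=1/(64K_0)$. Expanding the exponential and using (\ref{dW}) with $j=2$, we see that $\nu_r(\exp((1/8-4K_0r)W))$ is nonincreasing on $[0,r_0]$. Under $\nu_0$, the configurations $x$ and $y$ are independent, and they are uniform by permutation invariance. Lemma \ref{lhoef} then gives $\nu_r(e^{W/16})\le\sqrt2\,e^{1/8}\le2$, so that
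\begin{equation}\label{small}
\nu_r(W^n)\le2(16n)^n,\qquad r\le r_0,\quad n=1,2,\dots
\end{equation}
Next, $(x\cdot y)^{2n}=x^{\otimes2n}\cdot y^{\otimes2n}$. Expanding $\int x^{\otimes2n}dG_a$ in Hermite polynomials shows that $\nu_r((x\cdot y)^{2n})$ is a power series in $r$ with nonnegative coefficients, whose sum is at most $1$. By H\"older's inequality,
\begin{equation}\label{logc}
\nu_{r^\zeta}\big((x\cdot y)^{2n}\big)\le\big[\nu_r\big((x\cdot y)^{2n}\big)\big]^\zeta,\qquad0<\zeta\le1 .
\end{equation}
The first statement follows from (\ref{small}) and (\ref{logc}).

{\bf Step 2.} Let $k\ge3$. Say that $r$ is good if, for every $n$, $\sup_{r'\le r}\nu_{r'}(W^n)$ is bounded uniformly in $N$, $m$ and the $c_j$. By (\ref{small}), $r_0$ is good. Suppose that $r$ is good, and set $B_n=\sup_{r'\le r^{3/4}}\nu_{r'}(W^n)$. From (\ref{logc}) with $\zeta=3/4$ we get $B_n\le K(n)N^{n/4}$, first for integers $n$ and then for real $n$ by Jensen's inequality. On the other hand, integrating (\ref{dW}) with $j=3$ gives
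$$
B_n\le K(n)+4K_0N^{-1/2}B_{n+3/2}.
$$
After $l$ iterations,
$$
B_n\le K(n,l)\big(1+N^{-l/2}N^{(n+3l/2)/4}\big)=K(n,l)\big(1+N^{n/4-l/8}\big).
$$
Choosing $l\ge2n$ shows that $r^{3/4}$ is good. Iterating from $r_0$, we find that every $r<1$ is good.
\end{pf}

\subsection{The smoothed free energy}

For $0<t<1$, let
$$
\tf(a)=\int f\big(ta+\sqrt{1-t^2}\,z\big)\,\gamma(dz).
$$
This function is convex and $K\sqrt N$-Lipschitz, and $\E\tf=\E f$. By Lemma \ref{lsym} we have $f(0)\le f(a)$, hence $f(ta)\le f(a)$. Since $\int\max_x(z\cdot X_x)\,\gamma(dz)\le KN$, we obtain
\begin{equation}\label{smooth}
\tf(a)\le f(a)+KN\sqrt{1-t^2}\qquad\mbox{for every }a\in V .
\end{equation}
As there is no exceptional set in (\ref{smooth}), we can use it on events of arbitrarily small probability. For $k\ge3$, the gradient of $\tf$ is close to a multiple of the lowest component of $a$.

\begin{lemma}\label{lgrad}
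If $k\ge3$, there is a deterministic $\omega\ge0$, depending on $N$, such that
$$
\E|\nabla\tf(a)-\omega a_k|^2\le K(t)N^{3/2-k}.
$$
\end{lemma}

\begin{pf}
Let $f=\sum_lf^{(l)}$ be the Wiener chaos expansion, so that $\tf=\sum_lt^lf^{(l)}$. The vector $\nabla f^{(1)}=\E\nabla f$ is permutation invariant, hence zero.

Next, $\nabla f^{(2)}(a)=(\E\nabla^2f)a$. The operator $\E\nabla^2f$ is symmetric, nonnegative, and commutes with permutations. The $V_j$ being irreducible and pairwise non-isomorphic, it acts on $V_j$ as a scalar $\omega_j\ge0$. Its trace is at most $\max_x|X_x|^2\le KN$, so $\omega_j\le KN/d_j$. Therefore
$$
\E|\nabla f^{(2)}(a)-\omega_ka_k|^2=\sum_{j>k}\omega_j^2d_j\le KN^{1-k}.
$$

Finally, with $r=t^2$,
\begin{align*}
\E\Big|\nabla\sum_{l\ge3}t^lf^{(l)}\Big|^2=\sum_{l\ge3}l\,r^l\,\E(f^{(l)})^2
&\le\sum_{l\ge3}l(l-1)(l-2)\,r^{l-3}\,\E(f^{(l)})^2\\
&=\E\big[\nabla^3f(a)\cdot\nabla^3f(a')\big].
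\end{align*}
The tensor $\nabla^3f(a)$ is the third central moment of $X_x$ under $G_a$. So the last expression is $\nu_r(\bar C^3)$, where $\bar C$ is the average of $C_{1,1}-C_{1,2}-C_{2,1}+C_{2,2}$ over $x^2$ and $y^2$. By (\ref{CW}) with $j=k$ and Proposition \ref{pchaos},
$$
\nu_r(\bar C^3)\le64\,\nu_r(|C|^3)\le K(t)N^{3-3k/2}\le K(t)N^{3/2-k}.
$$
The lemma follows with $\omega=t^2\omega_k$.
\end{pf}

\section{Lower deviations at fixed magnetization}

We now show that lowering $f$ by an amount of order $N$ has a cost of order at least $N^k$. For $k\ge3$ we obtain a constant which will turn out to be sharp.

\subsection{The case $k\ge3$}

Set $\Lambda(s)=(s-1-\log s)/2$ and $f_s(a)=f(\sqrt s\,a_k,a_{k+1},\dots,a_p)$. We use Talagrand's transportation inequality \cite{T96}: a probability measure $Q$ on $V$ with finite relative entropy $D(Q|\gamma)$ admits a coupling $(w,a)$ with $\gamma$ such that $\E|w-a|^2\le2D(Q|\gamma)$.

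\begin{proposition}\label{pthree}
If $k\ge3$, $0<s<1$ and $\ep>0$, then
$$
\gamma\big(f\le\E f_s-\ep N\big)\le\exp\big(-d_k\Lambda(s)+K(s,\ep)N^{k-1/2}\big).
$$
\end{proposition}

\begin{pf}
Call $q$ the left hand side, and assume $q>0$. The function $f_s$ has the same form as $f$, with $\sqrt s\,c_k$ in place of $c_k$. By (\ref{smooth}), we can choose $t=t(\ep)$ so that its smoothed version satisfies $\tf_s\le f_s+\ep N/2$. Let $A=\{f_s\le\E f_s-\ep N\}$. Rescaling the component in $V_k$ gives
$$
q=s^{d_k/2}\int_Ae^{(1-s)|w_k|^2/2}\,\gamma(dw).
$$
Let $Q$ be the probability measure on $A$ proportional to $e^{(1-s)|w_k|^2/2}\gamma(dw)$. Take the coupling $(w,a)$ above, and put $v=w-a$. Then
\begin{align}
\log q&=\frac{d_k}2\log s+\frac{1-s}2\E|w_k|^2-D(Q|\gamma)\nonumber\\
&\le-d_k\Lambda(s)+\E\Big[(1-s)\,a_k\cdot v-\frac s2|v|^2\Big].\label{transp}
\end{align}
Since $w\in A$ and $\tf_s$ is convex,
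$$
\E\big[\nabla\tf_s(a)\cdot v\big]\le\E\tf_s(w)-\E\tf_s(a)\le-\ep N/2 .
$$
For $M\ge0$, add the nonnegative number $-M\ep N/2-M\E[\nabla\tf_s(a)\cdot v]$ to the right hand side of (\ref{transp}), and maximize over $v$ inside the expectation. Using Lemma \ref{lgrad} for $f_s$, we find
\begin{align*}
\log q+d_k\Lambda(s)&\le-\frac{M\ep N}2+\frac1{2s}\E\big|(1-s)a_k-M\nabla\tf_s(a)\big|^2\\
&\le-\frac{M\ep N}2+\frac{d_k}s(1-s-M\omega)^2+KM^2N^{3/2-k}.
\end{align*}
Let $M_0=2d_k/(s\ep N)$. If $M_0\,\omega\ge1-s$, take $M=(1-s)/\omega$. Otherwise take $M=M_0$. In both cases the sum of the first two terms is nonpositive, and $M\le M_0\le KN^{k-1}$. The last term is then at most $KN^{k-1/2}$.
\end{pf}

\subsection{The case $k=2$}

Lemma \ref{lgrad} is not available here. We show instead that the disorder has to be changed in a number of orthogonal directions proportional to $N$.

\begin{proposition}\label{ptwo}
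If $k=2$ and $\ep>0$, then $\gamma(f\le\E f-\ep N)\le\exp(-N^2/K(\ep))$ for $N\ge K(\ep)$.
\end{proposition}

\begin{pf}
Let $A=\{f\le\E f-\ep N\}$, and choose $t$ such that $\tf\le f+\ep N/4$.

{\bf Step 1: a norm bound on most of $A$.} We can write $P_j(a_j,z)=T(a_j)\cdot z^{\otimes j}$, where $T(a_j)$ is a symmetric tensor, linear in $a_j$, of Euclidean norm $|a_j|$. Set
$$
\|a\|=\max_{2\le j\le p}\ \sup_{|z_1|,\dots,|z_j|\le1}T(a_j)\cdot(z_1\otimes\dots\otimes z_j).
$$
Then $P_j(a_j,\cdot)$ is $p\|a\|$-Lipschitz on the unit ball of $\R^N$. Using a $1/(2p)$-net of this ball, we get $\|a\|\le2\max_{w\in\mathcal N}a\cdot w$, where $\mathcal N$ is a subset of the unit ball of $V$ with at most $e^{KN}$ elements.

The set $A$ is convex and permutation invariant. By Pr\'ekopa's theorem \cite{Pr}, marginals of log-concave functions are log-concave, so $w\mapsto\gamma(A-w)$ is log-concave. Lemma \ref{lsym} gives
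$$
\int_Ae^{a\cdot w}\gamma(da)=e^{|w|^2/2}\gamma(A-w)\le e^{|w|^2/2}\gamma(A),\qquad w\in V.
$$
By Chernoff's bound and a union bound, there is $L=L(p)$ such that $A'=A\cap\{\|a\|\le L\sqrt N\}$ satisfies $\gamma(A')\ge\frac78\gamma(A)$. Likewise $\gamma(\|a\|\le L\sqrt N)\ge\frac78$.

{\bf Step 2: a set of typical disorders.} Let $\zeta=\zeta(t^2)$ be given by Proposition \ref{pchaos}. Define $\ep_1,\eta,\delta$ and $n$ by
$$
\ep_1=\frac\ep{4pc_*},\qquad\eta=\frac{\ep_1}{2pL},\qquad
4(16\delta)^{\zeta/2}=\frac{\eta^2}5,\qquad n=\lfloor\delta N\rfloor .
$$
Let $\rho_a=\int G_{ta+\sqrt{1-t^2}z}\,\gamma(dz)$. Then $\nabla\tf(a)=t\int X_x\,d\rho_a$, and $\E\rho_a^{\otimes2}$ is the law of $(x,y)$ under $\nu_{t^2}$. Let $B$ be the set of those $a$ for which
$$
\|a\|\le L\sqrt N,\qquad\tf(a)\ge\E f-\frac{\ep N}4,\qquad
\int(x\cdot y)^{2n}d\rho_a^{\otimes2}\le16(16\delta)^{\zeta n}.
$$
Step 1, Gaussian concentration and Markov's inequality give $\gamma(B)\ge1/2$. For $a\in B$ and any unit vector $z$,
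\begin{equation}\label{dir}
\int(x\cdot z)^{2n}d\rho_a\le\Big|\int x^{\otimes2n}d\rho_a\Big|
=\Big(\int(x\cdot y)^{2n}d\rho_a^{\otimes2}\Big)^{1/2}\le4(16\delta)^{\zeta n/2}.
\end{equation}

{\bf Step 3: the distance from $A'$ to $B$.} Let $a\in B$ and $a+v\in A'$. By convexity, $\nabla\tf(a)\cdot v\le\tf(a+v)-\tf(a)\le-\ep N/2$. Hence, for some $j$,
$$
\int|P_j(v_j,x)|\,d\rho_a\ge2\ep_1\sqrt N .
$$
Choose a maximal orthonormal family $z_1,\dots,z_d$ in $\R^N$ such that $|P_j(v_j,z_i)|\ge\ep_1\sqrt N$ for all $i$. Let $\Pi$ be the orthogonal projection on its span. By maximality and homogeneity, $|P_j(v_j,x-\Pi x)|\le\ep_1\sqrt N$. As $\|v\|\le2L\sqrt N$,
$$
|P_j(v_j,x)|\le\ep_1\sqrt N+2pL\sqrt N\,|\Pi x| ,
$$
and therefore $\int|\Pi x|\,d\rho_a\ge\eta$. The unit sphere of the range of $\Pi$ has a $1/2$-net with at most $5^d$ points, and $|\Pi x|$ is at most twice the maximum of $x\cdot z$ over this net. By (\ref{dir}),
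$$
\eta^{2n}\le\int|\Pi x|^{2n}d\rho_a\le4^n\,5^d\cdot4(16\delta)^{\zeta n/2}=4\cdot5^{d-n}\eta^{2n}.
$$
Thus $d\ge n$. The tensors $z_i^{\otimes j}$ are orthonormal, so Bessel's inequality gives $|v|^2\ge n\ep_1^2N$.

Since $\gamma(B)\ge1/2$, the Gaussian isoperimetric inequality yields $\gamma(A')\le\exp(-n\ep_1^2N/2)$. We conclude by Step 1.
\end{pf}

\section{Large deviation theorems}

We return to the original model, with the thresholds of Definition \ref{dthr}. Together with Theorem \ref{torder}, the next two theorems give the results announced in the Introduction.

\begin{theorem}\label{tspeed}
Let $p\ge2$, $\beta>0$, $h>0$, $1\le k\le p$ and $\alpha\in\R$. There is $K$ such that, for all large $N$,
\begin{align*}
\PP(F_N\le\alpha)&\ge\exp(-KN^k)&&\mbox{if }\alpha>\theta_{k+1},\\
\PP(F_N\le\alpha)&\le\exp(-N^k/K)&&\mbox{if }\alpha<\theta_k .
\end{align*}
If $\alpha<\theta_{p+1}$ and $N$ is large, then $F_N>\alpha$ for every value of the couplings.
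\end{theorem}

\begin{theorem}\label{trate}
Let $p$ be odd, $\beta>0$, $h>0$ and $3\le k\le p$. For $\theta_{k+1}<\alpha<\theta_k$,
$$
\lim_{N\to\infty}\frac1{N^k}\log\PP(F_N\le\alpha)=-\frac1{k!}\,\Lambda\big(\vp_k^{-1}(\alpha)\big).
$$
\end{theorem}

At speeds larger than $N$, the ratio $a_0/\sqrt N$ cannot be assumed bounded. The following lemma deals with all its values at once.

\begin{lemma}\label{lunif}
Let $\bs\in[0,1]^p$ and $\alpha<\inf_\lambda\Psi(\lambda,\bs)$. For $N$ large and every $a_0\in\R$, there is $m\in M_N$ such that
$$
hm+N^{-1/2}c_0(m)a_0+\psi^N_\bs(m)>\alpha .
$$
\end{lemma}

\begin{pf}
Let $\lambda=\beta a_0/\sqrt{2N}$, so that the middle term is $\lambda(m^p+O(1/N))$. If $p$ is odd, one of the points $m=\pm1$ gives a value at least $|\lambda|/2-h$. This settles the case $|\lambda|>2(|\alpha|+h)$, and the remaining values of $\lambda$ are covered by Proposition \ref{plim}. If $p$ is even, then $\alpha<\psi_\bs(0)$. It is enough to take the point $m\in\{m_N^-,m_N^+\}$ of Lemma \ref{ldec} for which $c_0(m)a_0\ge0$.
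\end{pf}

\begin{pf}[Proof of Theorems \ref{tspeed} and \ref{trate}]
Write $\Omega=\{F_N\le\alpha\}$.

{\bf Step 1: lower bounds.} Let $0<s<1$ and $\alpha>\vp_k(s)$. By (\ref{deriv}), there are $\lambda\in\R$ and $\delta\in(0,1)$ such that $\Psi(\lambda,\bs)<\alpha$, where $\bs=(\delta,\dots,\delta,s,1,\dots,1)$ has $s$ in position $k$. For $\QQ=\QQ_{\lambda,\bs}$, (\ref{Psi}) gives $\QQ(\Omega)\to1$. Moreover
$$
D(\QQ|\PP)=\frac{\lambda^2N}{\beta^2}+\Lambda(\delta)\sum_{1\le j<k}d_j+\Lambda(s)d_k .
$$
The entropy inequality $\QQ(\Omega)\log(1/\PP(\Omega))\le D(\QQ|\PP)+\log2$ shows that $\PP(\Omega)\ge\exp(-KN^k)$. More precisely, for $k\ge2$,
\begin{equation}\label{lower}
\liminf_{N\to\infty}N^{-k}\log\PP(\Omega)\ge-\Lambda(s)/k!\qquad\mbox{if }\alpha>\vp_k(s).
\end{equation}
If $\alpha>\theta_{k+1}=\vp_k(0)$, then $\alpha>\vp_k(s)$ for some small $s>0$. This proves the first bound of Theorem \ref{tspeed}.

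{\bf Step 2: removing the lower components.} For $k=1$, the second bound of Theorem \ref{tspeed} is Gaussian concentration. Let $k\ge2$. The function $F_N$ is convex in $(a_0,\dots,a_p)$, and it is permutation invariant because the field is uniform. Let $q(a_0,\dots,a_{k-1})$ be the Gaussian measure of the set of $(a_k,\dots,a_p)$ for which $F_N\le\alpha$. For fixed $a_0$, this is a permutation invariant function on $V_1\oplus\dots\oplus V_{k-1}$, and it is log-concave by Pr\'ekopa's theorem. Lemma \ref{lsym} gives
\begin{equation}\label{reduce}
\PP(\Omega)\le\sup_{a_0\in\R}q(a_0,0,\dots,0).
\end{equation}

{\bf Step 3: upper bounds.} Let $0<s\le1$ and $\ep>0$ satisfy $\alpha+\ep<\vp_k(s)$. Given $a_0$, choose $m$ by Lemma \ref{lunif}, applied to $\bs(k,s)$ and $\alpha+\ep$. Let $f$ be the function of Section 4 for this $m$, with $c_j=c_j(m)$. Then $\E f_s=N\psi^N_{\bs(k,s)}(m)$. When $a_1=\dots=a_{k-1}=0$, restricting the partition function to $\Sigma_{N,m}$ gives
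$$
NF_N\ge Nhm+\sqrt Nc_0(m)a_0+f\ge N(\alpha+\ep)+f-\E f_s .
$$
Hence $q(a_0,0,\dots,0)\le\gamma(f\le\E f_s-\ep N)$. The estimates of Section 5 are uniform in $m$, so they bound the supremum in (\ref{reduce}).

For $k=2$, we take $s=1$ and apply Proposition \ref{ptwo}. For $k\ge3$ and $s<1$, Proposition \ref{pthree} gives
\begin{equation}\label{upper}
\limsup_{N\to\infty}N^{-k}\log\PP(\Omega)\le-\Lambda(s)/k!\qquad\mbox{if }\alpha<\vp_k(s).
\end{equation}
If $\alpha<\theta_k=\vp_k(1)$, then $\alpha<\vp_k(s)$ for some $s\in(0,1)$, and $\Lambda(s)>0$. This proves the second bound of Theorem \ref{tspeed}.

{\bf Step 4: conclusion.} By Lemma \ref{lsym}, $F_N(a_0,\dots,a_p)\ge F_N(a_0,0,\dots,0)$. If $\alpha<\theta_{p+1}$, the right hand side exceeds $\alpha$ for all $a_0$, by Lemma \ref{lunif} with $\bs=(0,\dots,0)$. This completes the proof of Theorem \ref{tspeed}.

For odd $p$, the function $\vp_k$ is continuous and strictly increasing by Theorem \ref{torder}. Theorem \ref{trate} follows by letting $s$ increase to $\vp_k^{-1}(\alpha)$ in (\ref{lower}), and decrease to it in (\ref{upper}).
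\end{pf}

The thresholds can also be read from the negative moments of $Z_N$. For odd $p$, the next result exhibits $p$ distinct plateaus as the order of the moment grows.

\begin{corollary}
Let $p\ge2$, $\beta,h>0$ and $2\le k\le p+1$. Suppose that $n_N/N^{k-2}\to\infty$ and, if $k\le p$, that $n_N/N^{k-1}\to0$. Then
$$
\lim_{N\to\infty}-\frac1{Nn_N}\log\E Z_N^{-n_N}=\theta_k .
$$
\end{corollary}

\begin{pf}
The Hamiltonian has average zero on $\Sigma_N$, so $Z_N\ge1$. Thus, for every $\alpha$,
$$
e^{-Nn_N\alpha}\,\PP(F_N\le\alpha)\le\E Z_N^{-n_N}\le e^{-Nn_N\alpha}+\PP(F_N\le\alpha).
$$
Apply Theorem \ref{tspeed} with $\alpha>\theta_k$ on the left, and with $\alpha<\theta_k$ on the right.
\end{pf}

\section{Appendix}

We prove here the two algebraic lemmas of Section 2.

\begin{pf}[Proof of Lemma \ref{ldec}]
Let $a$ be the coefficient vector of $\prod_{l\le j}(z_{i_l}-z_{i'_l})$. Then
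$$
\sum_{J\in A_N^p}\Big(\sum_{I\subset J}a_I\Big)\si_J=e_{p-j}\prod_{l\le j}(\si_{i_l}-\si_{i'_l}),
$$
where $e_{p-j}$ is the elementary symmetric polynomial of degree $p-j$ in the other $N-2j$ spins. The product vanishes unless each of the $j$ pairs has opposite spins. In that case $e_{p-j}$ equals the coefficient $\kappa_j(m)$ of $t^{p-j}$ in the power series
\begin{equation}\label{gen}
(1+t)^{N(1+m)/2-j}(1-t)^{N(1-m)/2-j}.
\end{equation}
The product is also unchanged when $\si$ is replaced by $\si-m\one=\sqrt Nx$. Since such vectors $a$ span $V_j$, the decomposition holds with
$$
c_j(m)=\beta u_N\binom{N-2j}{p-j}^{-1/2}\frac{N^{(j-1)/2}}{\sqrt{j!}}\,\kappa_j(m).
$$
The logarithm of (\ref{gen}) is $Nmt-(N-2j)t^2/2+\cdots$, and each of its coefficients is $O(N)$. Hence $\kappa_j(m)=(Nm)^{p-j}/(p-j)!+O(N^{p-j-1})$, which gives the estimate for $c_j(m)$.

If $\sqrt Nm\to u$, the same expansion shows that $N^{-p/2}\kappa_0(m)$ tends to the coefficient of $t^p$ in $e^{ut-t^2/2}$. This is a Hermite polynomial of degree $p$ in $u$, which takes both signs. The last statement follows.
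\end{pf}

\begin{pf}[Proof of Lemma \ref{lker}]
Define $(Da)_I=\sum_{i\notin I}a_{I\cup\{i\}}$, and let $U$ be the adjoint of $D$. On $\R^{A_N^l}$ we have $DU-UD=(N-2l)\,\mathrm{Id}$, and by induction
$$
DU^i=U^iD+i(N-2l-i+1)U^{i-1}.
$$
On $\R^{A_N^j}$, consider
$$
\pi=\sum_{i=0}^jb_iU^iD^i,\qquad b_0=1,\qquad b_i=-\frac{b_{i-1}}{i(N-2j+i+1)} .
$$
The commutation relation with $l=j-i$ gives $D\pi=0$. The range of $\mathrm{Id}-\pi$ lies in the range of $U$, which is $V_j^\perp$. So $\pi$ is the orthogonal projection on $V_j$. With $\chi(x)=(x_I)_{I\in A_N^j}$, we obtain
$$
\Gamma_j(x,y)=j!\sum_{i=0}^jb_i\,D^i\chi(x)\cdot D^i\chi(y),\qquad b_i=O(N^{-i}).
$$
Now
$$
(j-i)!\,D^i\chi(x)\cdot D^i\chi(y)=\sum\ \prod_{u\le j-i}x_{n_u}y_{n_u}\prod_{v\le i}x_{l_v}\prod_{v\le i}y_{l'_v},
$$
where the sum runs over the indices such that the $n_u$ and $l_v$ are all distinct, and the $n_u$ and $l'_v$ are all distinct. Remove these constraints by inclusion-exclusion. We get a linear combination, with bounded coefficients, of terms indexed by the partitions of the $j+i$ summation variables. Each term is a product, over the blocks of the partition, of power sums $\sum_nx_n^ey_n^{e'}$.

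Let $\rho=((x\cdot y)^2+1/N)^{1/2}$, and consider a block which contains $t$ of the variables $n_u$. If it is a singleton, its power sum is $x\cdot y$ when $t=1$, and $0$ when $t=0$, since $\sum_nx_n=\sum_ny_n=0$. Otherwise $e+e'\ge t+2$. As $|x_n|,|y_n|\le2N^{-1/2}$, the power sum is then $O(N^{-t/2})$. In all cases it is $O(\rho^t)$, so each term is $O(\rho^{j-i})$.

The contribution of $i\ge1$ to $\Gamma_j$ is therefore $O(N^{-i}\rho^{j-i})$. For $i=0$, the partition into singletons contributes $(x\cdot y)^j$. Every other partition has a block with $t\ge2$, and contributes $O(N^{-1}\rho^{j-2})$. Both estimates follow, because $N^{-1/2}\le\rho\le\sqrt2$.
\end{pf}

\end{document}
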